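# Mixed Packing and Covering with Bounded Messages Needs More than $\log^2 n$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering LPs and packing LPs with $0/1$ coefficients can be approximated within a constant factor in $O(\log^2 n)$ rounds, using messages of $O(\log n)$ bits. We prove that this is impossible for LPs that contain both kinds of constraints. In the standard model with one node per variable and per constraint, every randomized algorithm that approximates mixed packing and covering LPs within a polylogarithmic factor needs $\Omega(\log^{5/2} n/(\log\log n)^3)$ rounds. This holds for $0/1$ coefficients and for messages of up to $n^{1-\delta}$ bits, for any fixed $\delta>0$. The hard networks have diameter $O(\sqrt{\log n})$, so the obstacle is message size. The same bound holds for minimum membership set cover. Conversely, for $0/1$ coefficients and a given feasible target value, $O(\log^3 n)$ rounds with small messages suffice to come within a factor $O(\log n)$ of the target.

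## 1 Introduction

A distributed algorithm can be slow because the information it needs is far away, or because that information does not fit through the links. Kuhn and Wattenhofer [15] examined both limitations for covering LPs and their packing duals. For $0/1$ coefficients, they obtained a constant approximation in $O(\log^2 n)$ rounds with small messages, and in $O(\log n)$ rounds with unbounded messages. Together with randomized rounding, this made LP relaxation a general tool for distributed optimization.

Many problems, however, have demands and capacities at the same time. Examples are load balancing, max-min fair allocation, and covering with little interference. Their relaxations are *mixed* packing and covering LPs. Polylogarithmic algorithms with small messages have recently been found for these as well [4]. It is natural to ask whether the mixed problem is as easy as the two pure ones, that is, whether the $O(\log^2 n)$ bound extends to it.

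We show that it does not. For every polylogarithmic approximation ratio, mixed LPs require
$$\Omega\!\left(\frac{\log^{5/2} n}{(\log\log n)^3}\right)$$
rounds. The bound applies to randomized algorithms with unlimited local computation and messages of up to $n^{1-\delta}$ bits, for any fixed $\delta>0$. All coefficients are $0$ or $1$, and the degrees are polynomial in $n$. Thus mixed LPs are strictly harder than pure ones in the CONGEST model. With unbounded messages, our instances can be solved exactly in $O(\sqrt{\log n})$ rounds. On networks of constant diameter, we still obtain $\Omega((\log n/\log\log n)^2)$ rounds.

The proof forces the network to follow a long chain of pointers through tables that are too large to be sent. Three effects multiply.

1. Each pointer is spread over a high-dimensional torus, and reading it takes about $\sqrt{\log n}/\log\log n$ rounds.
2. Packing constraints pass one pointer on to the next. Each step shrinks the set of usable variables by a polylogarithmic factor, so we can afford about $\log n/\log\log n$ steps.
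3. When the variables are exhausted, covering constraints hand the current pointer to a fresh family of variables. This shrinks only the set of critical covering constraints, so it can also be repeated about $\log n/\log\log n$ times.

The nesting of the second effect inside the third is what takes the bound past $\log^2 n$.

We add two further results. For $0/1$ coefficients and a given feasible target value, a local variant of Young's algorithm [23] achieves ratio $O(\log n)$ in $O(\log^3 n)$ rounds. For this ratio, our lower bound is therefore tight up to a factor $\sqrt{\log n}\,(\log\log n)^3$. Furthermore, the lower bound carries over to minimum membership set cover [14], which asks for a cover in which no element is covered too often.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 analyzes a pointer chasing game, which Section 5 encodes as a linear program. Section 6 gives the algorithm, Section 7 treats the integer problem, and Section 8 concludes.

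## 2 Related Work

Distributed positive LPs were introduced in [20], and the first polylogarithmic algorithm is due to [3]. The $O(\log^2 n)$ bound for pure problems appears in [15] and [12]. With unbounded messages, $O(\log n)$ rounds suffice and $\Omega(\sqrt{\log n/\log\log n})$ rounds are necessary [13]. For dominating set, logarithmic locality is needed to get below ratio $\ln\Delta$ [9]. Polynomial CONGEST lower bounds are known for exact dominating set and several related problems [2].

Parallel algorithms for mixed LPs are given in [23, 16]. Their bounds are weaker than those for pure LPs; see [8] for a recent overview. The ratios achievable in constant time on bounded-degree networks were determined in [10]. In CONGEST, de Vos et al. [7] obtain a $(1+\varepsilon)$-approximation in $\tilde O(D\log^3 n/\varepsilon^3)$ rounds on networks of diameter $D$. Bernstein, Gupta and Wang [4] need $\mathrm{poly}(\log n/\varepsilon)$ rounds regardless of the diameter. We are not aware of an earlier lower bound above $\log^2 n$ for a constant or larger ratio.

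Our proof builds on several known ideas. Round lower bounds through pointer chasing are classical [19], and [18] multiplies the number of pointers by a network distance. Set systems that force many rounds or passes for covering problems appear in [5, 11, 1]. Our torus uses the fact that about $\ell^2$ copies of a cycle of length $\ell$ turn a bias of $1/\ell$ into a constant one. The same threshold underlies Raz's work on the odd cycle game [22].

## 3 Model and Notation

A mixed packing and covering LP has the form
$$\min\ \lambda\quad\text{subject to}\quad Cx\ge \mathbf 1,\quad Px\le\lambda\mathbf 1,\quad x\ge \mathbf 0. \tag{MLP}$$
Throughout, $C$ and $P$ have entries in $\{0,1\}$. We identify a row with the set of variables it contains. The *load* of a row is the sum of these variables. A row may be a covering row, a packing row, or both.

As in [15], the network has one node for each variable and one for each row, and a row is adjacent to its variables. We write $n$ for the number of nodes. Each node knows $n$, its own identifier, and those of its neighbors. In each synchronous round, it may send a separate message of at most $B$ bits to each neighbor. CONGEST is the case $B=O(\log n)$.

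In the *$\alpha$-target problem*, all nodes are given a number $\Lambda$ that is promised to be at least the optimum of (MLP). The variable nodes must output $x\ge\mathbf 0$ with $Cx\ge\mathbf 1$ and $Px\le\alpha\Lambda\mathbf 1$. Every $\alpha$-approximation algorithm solves this problem. A randomized algorithm must succeed with probability at least $2/3$ on every instance that satisfies the promise.

We write $\log$ for the binary logarithm and $[d]$ for $\{1,\dots,d\}$. The probabilistic tools we use are stated in Appendix A.

## 4 Pointer Chasing on a Torus

The game has integer parameters $\ell\ge2$, $R\ge2$, $q$ and $\kappa$, where $q$ is a power of two and $2\le\kappa\le q$. We set
$$d:=q^2,\qquad k:=32\ell^2\log(16d).$$
The players are called *sites*. They are the pairs $(i,p)$ with $i\in[d]$ and $p\in\mathbb Z_{4\ell}^k$, so there are $N:=d(4\ell)^k$ of them. The distance between $(i,p)$ and $(i',p')$ is the $\ell_\infty$-distance between $p$ and $p'$ on the torus. It is at most $2\ell$.

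We first describe how a single bit is hidden. Fix $c_1,\dots,c_d\in\{0,1\}^k$ with pairwise Hamming distance at least $k/4$. Such vectors exist, since by Theorem A.1 a random choice fails with probability at most $d^2e^{-k/8}<1$. For bits $u$ and $s$, define $g_{u,s}:\mathbb Z_{4\ell}\to\{0,1\}$ by
$$g_{u,s}(y):=\begin{cases}u & y=0,\\ 0 & 0<y<2\ell,\\ u\oplus s\oplus 1 & y=2\ell,\\ 1 & 2\ell<y<4\ell.\end{cases}$$
A *random labeling for the bit $s$* is obtained by drawing $a\in\{0,1\}^k$ and $b\in\mathbb Z_{4\ell}^k$ uniformly and independently. Site $(i,p)$ gets the label $\tau\in\{0,1\}^k$ with
$$\tau_h:=g_{(a\oplus c_i)_h,\,s}(p_h-b_h),\qquad h\in[k].$$
The site is *hard* if its label is strictly closer in Hamming distance to $a\oplus c_i$ than to every $a\oplus c_{i'}$ with $i'\ne i$. Hard sites with different indices $i$ therefore have different labels.

For $p\in\mathbb Z_{4\ell}^k$ and $a\in\{0,1\}^k$, let
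$$V(p,a):=\{(i,\,p+(a\oplus c_i)) : i\in[d]\},$$
where $a\oplus c_i$ is read as a $0/1$ vector in the torus. For fixed $a$, these $N/d$ groups partition the sites.

**Lemma 4.1.** *A random labeling has the following properties.*

(I) *For every site $v$, the joint distribution of the labels within distance $\ell-1$ of $v$ does not depend on $s$.*

(II) *If $s=0$, then for every $p$, all sites in $V(p,a)$ have the same label.*

(III) *If $s=1$, then every fixed site is hard with probability at least $15/16$.*

*Proof.* For (I), fix $b$. In each coordinate $h$, the arguments of $g$ that occur within distance $\ell-1$ of $v$ form an interval of $2\ell-1$ points. It contains at most one of $0$ and $2\ell$. Put $a'_h:=a_h\oplus s$ if it contains $2\ell$, and $a'_h:=a_h$ otherwise. The labels in question are a function of $a'$ that does not involve $s$, and $a'$ is uniform.

Property (II) follows from the identity $g_{u,0}(y+u)=g_{0,0}(y)$.

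For (III), note that $g_{u,1}$ takes the value $u$ at $2\ell+1$ of its $4\ell$ arguments. Fix $a$ and a site $(i,p)$. Since $b$ is uniform, the bits of the label are independent. Each agrees with the corresponding bit of $a\oplus c_i$ with probability $\frac12+\frac1{4\ell}$. For $i'\neq i$, consider the at least $k/4$ coordinates in which $c_i$ and $c_{i'}$ differ. By Theorem A.1, the label agrees with $a\oplus c_i$ in at most half of them with probability at most $e^{-k/(32\ell^2)}\le 1/(16d)$. A union bound over $i'$ completes the proof. □

A *pointer* is a polynomial over $\mathbb F_q$ of degree less than $\kappa$. Let $\Sigma$ be the set of pointers and $M:=|\Sigma|=q^\kappa$. Put $W:=\mathbb F_q^2$, and let
$$G(\sigma):=\{(y,\sigma(y)):y\in\mathbb F_q\}\subseteq W$$
be the graph of $\sigma$. Each graph has $q$ points, and two different graphs share fewer than $\kappa$ points.

A *sharing* $X$ of $\sigma$ consists of independent random labelings, one for each $w\in W$. The labeling for $w$ hides the bit $1$ if $w\in G(\sigma)$, and the bit $0$ otherwise. The share $X(v)$ of site $v$ is the function that maps $w$ to the label of $v$ in labeling $w$. By Lemma 4.1(I), the shares within distance $\ell-1$ of any site have a joint distribution that does not depend on $\sigma$. Let $\mu_v$ denote the distribution of $X(v)$.

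The input of the game is generated as follows.

- We set $\sigma_0:=0$. The pointers $\sigma_1,\dots,\sigma_{R-1}$ are uniform in $\Sigma$, and $\sigma_R$ is uniform among the two constant polynomials $0$ and $1$.
- For $j\in[R]$, $X_j$ is a sharing of $\sigma_j$. The pairs $(\sigma_j,X_j)$ are mutually independent. We denote their sequence by $Y$.
- Site $v$ receives only a table $A_v$ with entries $A_v[j,\sigma]$ for $j\in[R]$ and $\sigma\in\Sigma$. The *planted* entries are $A_v[j,\sigma_{j-1}]:=X_j(v)$. All other entries are drawn independently from $\mu_v$.

In each round, every site sends $\beta\ge1$ bits to every other site at distance at most $1$. The answer of a protocol is a function of the full transcript, and it is correct if it equals $\sigma_R$.

It is important that the entries that are not planted are independent across sites. Until a site knows $\sigma_{j-1}$, layer $j$ of its table looks like noise to it. The next lemma shows that the sites together can do no better.

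**Lemma 4.2.** *Let $\Gamma:=N^2\beta R\ell$, and suppose that $M\ge10^8N^4R^4\,\Gamma$. Then every deterministic protocol with at most $(R-1)(\ell-1)$ rounds errs with probability at least $0.47$.*

*Proof.* We may assume that there are exactly $R-1$ phases of $\ell-1$ rounds each. Let $\Pi_j$ be the transcript of the first $j$ phases. It has at most $\Gamma$ bits.

For a transcript $\pi$, let $S_v(\pi)$ be the set of tables with which $v$ sends the messages attributed to it in $\pi$ when it receives the messages addressed to it in $\pi$. This set depends only on the messages from and to $v$. A collection of tables produces $\pi$ if and only if $A_v\in S_v(\pi)$ for all $v$.

Given $Y$, let $\mathcal P_v^j$ be the distribution of the table of $v$ when only layers $1,\dots,j$ are planted and all other entries are drawn independently from $\mu_v$. It is determined by $\sigma_0,\dots,\sigma_{j-1}$ and $X_1(v),\dots,X_j(v)$. In the real game, given $Y$, the tables are independent with distributions $\mathcal P_v^R$.

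*A modified experiment.* We draw $Y$ as before, but plant each layer as late as possible. At the start of phase $j$, every site independently draws a new table from $\mathcal P_v^j$ conditioned on $S_v(\Pi_{j-1})$. If this event has probability zero, it takes a fixed table instead. The sites then continue the protocol with their new tables for one phase. We write $\Pr'$ for probabilities in this experiment, and define
$$p_{v,j}:=\mathcal P_v^j\big(S_v(\Pi_j)\big),\qquad \rho_{v,j}:=\frac{\mathcal P_v^{j+1}\big(S_v(\Pi_j)\big)}{p_{v,j}},$$
with $\rho_{v,j}:=0$ if $p_{v,j}=0$. Let $\varepsilon:=1/(100NR)$. Phase $j$ is *clean* if $\rho_{v,j}\ge1-\varepsilon$ for all $v$. Note that $(1-\varepsilon)^{NR}\ge0.99$.

Fix $Y$ and a transcript $\pi$ of $j$ phases whose first $j-1$ phases are clean. Given the earlier phases, phase $i$ agrees with $\pi$ with probability $\prod_v p_{v,i}/(\rho_{v,i-1}\,p_{v,i-1})$, where the denominator is $1$ for $i=1$. Multiplying over $i$ gives
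$$\Pr{}'[\Pi_j=\pi\mid Y]=\frac{\prod_v p_{v,j}}{\prod_{i<j}\prod_v\rho_{v,i}}. \tag{1}$$
In the real game, a complete transcript $\pi$ has probability $\prod_v p_{v,R-1}\,\rho_{v,R-1}$ given $Y$. If all of its phases are clean, (1) therefore yields
$$\Pr[\Pi_{R-1}=\pi\mid Y]\ \ge\ 0.99\,\Pr{}'[\Pi_{R-1}=\pi\mid Y]. \tag{2}$$
It remains to show that unclean phases are rare in the modified experiment.

*The sets $S_v$ are large.* Suppose that phases $1,\dots,j-1$ are clean and that $p_{v,j}<4^{-\Gamma}$ for some $v$. By (1), any such transcript has probability at most $2\cdot4^{-\Gamma}$ given $Y$. There are at most $2^\Gamma$ transcripts, so this event has probability at most $2^{1-\Gamma}$.

*A site does not know where to look.* Fix $v$ and $j\le R-1$. Let $\mathcal H$ consist of $\sigma_0,\dots,\sigma_{j-1}$, the shares $X_1(v),\dots,X_j(v)$, and all messages from and to $v$ in the first $j$ phases. Then $\mathcal H$ determines both $\mathcal P_v^j$ and $S_v(\Pi_j)$.

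We claim that $\mathcal H$ is independent of $\sigma_j$. The transcript $\Pi_{j-1}$ is generated from the pairs $(\sigma_i,X_i)$ with $i<j$. The messages from and to $v$ in phase $j$ are determined by $\Pi_{j-1}$ and the new tables within distance $\ell-1$ of $v$. These tables depend on $(\sigma_j,X_j)$ only through the shares of $X_j$ within that distance, and those shares are independent of $\sigma_j$. This proves the claim. Moreover, $X_{j+1}(v)$ has distribution $\mu_v$ and is independent of $(\mathcal H,\sigma_j)$.

Condition on a value of $\mathcal H$ with $p_{v,j}\ge4^{-\Gamma}$. Let $\nu_\sigma$ be the distribution of entry $[j+1,\sigma]$ under $\mathcal P_v^j$ conditioned on $S_v(\Pi_j)$. By Bayes' rule,
$$\rho_{v,j}=\frac{\nu_{\sigma_j}(X_{j+1}(v))}{\mu_v(X_{j+1}(v))}.$$
Hence, by Lemma A.3,
$$\mathrm E'\big[\max\{0,1-\rho_{v,j}\}\mid\mathcal H\big]=\frac1M\sum_{\sigma\in\Sigma}\mathrm{TV}(\nu_\sigma,\mu_v)\le\sqrt{\Gamma/M}.$$
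By Markov's inequality, the conditional probability of $\rho_{v,j}<1-\varepsilon$ is at most $\varepsilon^{-1}\sqrt{\Gamma/M}$.

*Conclusion.* Considering the first unclean phase, we find that one exists with probability at most
$$R\,2^{1-\Gamma}+NR\,\varepsilon^{-1}\sqrt{\Gamma/M}\ \le\ 0.01+0.01.$$
In the modified experiment, $\Pi_{R-1}$ is independent of $\sigma_R$, so the answer is wrong with probability $1/2$. With probability at least $0.48$, it is wrong and all phases are clean. By (2), the error probability in the real game is at least $0.99\cdot0.48>0.47$. □

## 5 Lower Bound for Mixed LPs

We now turn the tables into a linear program whose optimum reveals $\sigma_R$. Let $R=L^2$ with $L\ge2$. We group the layers into $L$ *epochs*, writing $j=(t-1)L+u$ with $t,u\in[L]$. Whenever $j$, $t$ and $u$ occur together, they are related in this way.

Assume that $k\le q$. Put $Q:=q^3$ and $Z:=\mathbb F_Q^2$. For a label $\tau\in\{0,1\}^k$, let $D(\tau)\subseteq Z$ be the graph of the polynomial over $\mathbb F_Q$ with coefficient vector $\tau$. Then $|D(\tau)|=Q$, and the graphs of different labels share fewer than $k$ points. Note that $dk\le Q$. Two points of $W$ *conflict* if they have the same first coordinate and different second coordinates.

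For every site $v$, every epoch $t$, and every tuple
$$\omega=(w_0,\dots,w_{L+1};\,z_1,\dots,z_L)\in W^{L+2}\times Z^L,$$
there is a *main variable* $x(v,t,\omega)$. The tuple should be read as a sequence of guesses. The points $w_0,\dots,w_L$ are guesses for points on the graphs of $\sigma_{(t-1)L},\dots,\sigma_{tL}$, and $w_{L+1}$ is a second guess for the last of these graphs. The point $z_u$ is a guess for a point on the graph of the label $X_j(v)(w_u)$.

There are four principal types of rows.

- **Table rows** $(v,j,\sigma)$, for $\sigma\in\Sigma$. Such a row contains all $x(v,t,\omega)$ with $w_{u-1}\in G(\sigma)$ and $z_u\notin D\big(A_v[j,\sigma](w_u)\big)$.
- **Shift rows** $(j,w,p,a,\tau)$, for $w\in W$, $p\in\mathbb Z_{4\ell}^k$ and $a,\tau\in\{0,1\}^k$. Such a row contains all $x(v,t,\omega)$ with $v\in V(p,a)$, $w_u=w$ and $z_u\in D(\tau)$.
- **Copy rows** $(v,t,\sigma)$, for $\sigma\in\Sigma$. Such a row contains all $x(v,t,\omega)$ with $w_L\in G(\sigma)$ and $w_{L+1}\notin G(\sigma)$.
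- **Demand rows** $(v,e)$, for $e=(e_0,\dots,e_L)\in G(0)\times W^{L-1}\times G(1)$. Such a row contains, for every $t\in[L]$, all $x(v,t,\omega)$ for which $w_0=e_{t-1}$ and $w_{L+1}$ conflicts with $e_t$.

A shift row is owned by site $(1,p)$. The other rows and the main variables are owned by $v$.

Every site $v$ also owns an *anchor* variable $x(v)$, which we add to all table, shift and copy rows that $v$ owns. For each main variable of $v$, there is a row, owned by $v$, that contains only this variable and $x(v)$. For any two sites $v,v'$ at distance at most $1$, there is a row $\{x(v),x(v')\}$, owned by one of them. Finally, to reach a prescribed number of nodes, one site owns *padding rows* that contain only its anchor.

Every node is within three hops of the anchor of its owner. The network is therefore connected and has diameter at most $4\ell+6$.

We consider two versions of the program. In the first, the demand rows are covering rows and all others are packing rows. In the second, every row is both, so that $C=P$. The next two lemmas apply to either version.

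Let $H_j(v)$ be the set of points $w\in G(\sigma_j)$ such that $v$ is hard in labeling $w$ of $X_j$. We call the input *typical* if $|H_j(v)|\ge q/2$ for all $v$ and $j$. The $q$ labelings in question are independent. By Lemma 4.1(III), the input fails to be typical with probability at most
$$NR\cdot2^q\cdot16^{-q/2}=NR\,2^{-q}. \tag{3}$$

**Lemma 5.1.** *Suppose that the input is typical, that $\sigma_R=0$, and that $L\le q$. Then there is an $x\ge\mathbf 0$ for which every row has load between $1$ and $\Lambda:=3\kappa q$.*

*Proof.* Set all anchors to $1$. For each $v$ and $t$, let $x(v,t,\omega)$ be $q^2$ times the probability of $\omega$ under the following distribution. The points $w_0,\dots,w_{L+1}$ are independent and uniform in the sets
$$w_0\in G(\sigma_{(t-1)L}),\qquad w_u\in H_j(v)\ \ (u\in[L]),\qquad w_{L+1}\in G(\sigma_{tL}).$$
Given these points, each $z_u$ is uniform in $D(X_j(v)(w_u))$. All variables are at most $1$.

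Every row other than a demand row contains an anchor and so has load at least $1$. The rows with at most two variables have load at most $2$. We show that the main variables contribute at most $q^2\cdot2\kappa/q$ to each table, copy or shift row. The load of such a row is then at most $2\kappa q+1\le\Lambda$.

Consider a table row $(v,j,\sigma)$. If $\sigma=\sigma_{j-1}$, its entry is $X_j(v)$, and the condition on $z_u$ has probability $0$. Otherwise, $w_{u-1}$ is uniform on at least $q/2$ points of $G(\sigma_{j-1})$. Fewer than $\kappa$ of them lie in $G(\sigma)$, so the probability is at most $2\kappa/q$.

For a copy row $(v,t,\sigma)$, the probability is $0$ if $\sigma=\sigma_{tL}$. Otherwise it is at most $2\kappa/q$ by the same argument, applied to $w_L$.

Consider a shift row $(j,w,p,a,\tau)$. A site $v\in V(p,a)$ contributes only if $w\in H_j(v)$. In that case, its probability is at most
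$$\frac2q\cdot\frac{|D(\tau)\cap D(X_j(v)(w))|}{Q}.$$
The sites of $V(p,a)$ have distinct indices $i$, so at most one of them is both hard and labeled $\tau$. The probabilities thus sum to at most $\frac2q(1+dk/Q)\le4/q\le2\kappa/q$.

Finally, consider a demand row $(v,e)$. Epoch $t$ contributes exactly $q^2\cdot\frac1q\cdot\frac1q=1$ if $e_{t-1}\in G(\sigma_{(t-1)L})$ and $e_t\notin G(\sigma_{tL})$. Otherwise it contributes $0$. We have $e_0\in G(\sigma_0)$. We also have $e_L\notin G(\sigma_R)$, because $G(0)$ and $G(1)$ are disjoint. Hence at least one epoch contributes, and the load lies between $1$ and $L$. □

**Lemma 5.2.** *Suppose that $\sigma_R=1$. Let $x\ge\mathbf 0$ give load at least $1$ to all demand rows and load at most $\lambda$ to all other rows. Then $\lambda\ge q^2/(3L^2)$.*

*Proof.* Call a demand row $(v,e)$ *critical* if $e_t\in G(\sigma_{tL})$ for all $t\in\{0,\dots,L\}$. Since $\sigma_0=0$ and $\sigma_R=1$, there are $Nq^{L+1}$ critical rows. Call a main variable $x(v,t,\omega)$ *faulty* if
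$$w_0\in G(\sigma_{(t-1)L})\quad\text{and}\quad w_{L+1}\notin G(\sigma_{tL}).$$
Critical rows contain only faulty variables. A faulty variable determines $e_{t-1}$ and $e_t$, so it lies in exactly $q^{L-1}$ critical rows. Summing over the critical rows, we see that the faulty variables have total value at least $Nq^2$.

Next, we define a family of *true* rows. It contains the table rows $(v,j,\sigma_{j-1})$ and the copy rows $(v,t,\sigma_{tL})$. For every $j$, every $w\notin G(\sigma_j)$ and every $p$, it also contains the shift row $(j,w,p,a,\tau)$. Here $a$ is the vector drawn for labeling $w$ of $X_j$, and $\tau$ is the common label of $V(p,a)$ from Lemma 4.1(II). The number of true rows is at most
$$NR+NL+Rq^2\cdot N/d\ \le\ 3NL^2.$$

We claim that every faulty variable $x(v,t,\omega)$ lies in a true row. If $w_L\in G(\sigma_{tL})$, it lies in the true copy row. Otherwise, let $u\in[L]$ be the smallest index with $w_u\notin G(\sigma_j)$. Then $w_{u-1}\in G(\sigma_{j-1})$. If $z_u\notin D(X_j(v)(w_u))$, the variable lies in the table row $(v,j,\sigma_{j-1})$. If $z_u\in D(X_j(v)(w_u))$, it lies in the true shift row for $j$, $w_u$ and the group containing $v$.

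It follows that $Nq^2\le3NL^2\lambda$. □

**Theorem 5.3.** *For every $\delta\in(0,1)$ there are constants $c,m_0>0$ with the following property. Let $n\ge4$ and $\alpha\ge1$ satisfy*
$$m:=\frac{\log n}{\log(\alpha\log n)}\ \ge\ m_0,$$
*and let $\ell\ge2$ be an integer with $\ell^2\log\ell\le cm$. Then every randomized algorithm for the $\alpha$-target problem with messages of at most $n^{1-\delta}$ bits needs $\Omega(\ell m^2)$ rounds on some $n$-node network of diameter at most $4\ell+6$. The hidden constant depends only on $\delta$. The bound holds when every row has exactly one type, and also when $C=P$.*

*Proof.* We first choose the parameters. Since $m\le\log n/\log\log n$, a large $m_0$ makes $n$ large. Let $B:=\lfloor n^{1-\delta}\rfloor$ and $L:=\lfloor cm\rfloor$, where $c\le1$ and $m_0$ is so large that $L\ge6$. Let $q$ be the least power of two with $q\ge\alpha\log^4n$. Then $\log q=O(\log(\alpha\log n))$. Hence $k=O(\ell^2\log q)=O(\log n)$, and both $k$ and $L$ are at most $q$.

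Let $F$ be the number of nodes other than table, copy and padding rows. It does not depend on $\kappa$, and it is at least each of $N$, $R$, $\ell$ and $q^2$. Counting the nodes gives
$$\log F=O(k\log\ell+L\log q)=O\big((\ell^2\log\ell+L)\log q\big)=O(c\log n).$$
Put $\beta:=F^2(B+1)$. Let $\kappa\ge2$ be the least integer for which $M=q^\kappa$ satisfies the hypothesis of Lemma 4.2. Then $M\le F^{O(1)}B$. Without padding, the network has
$$F+N(R+L)M\ \le\ F^{O(1)}B\ \le\ n^{1-\delta+O(c)}$$
nodes, where the constants in the exponents are absolute. If $c$ is small enough in terms of $\delta$, this is at most $n/2$. We pad the network to exactly $n$ nodes.

In particular $M\le n$, so $\kappa\le\log n\le q$. The probability in (3) is below $0.01$. Since $q\ge\alpha\log^4n>18\alpha\kappa L^2$, we also have
$$\alpha\Lambda+1\ \le\ 6\alpha\kappa q\ <\ \frac{q^2}{3L^2}. \tag{4}$$

Now suppose that an algorithm solves the $\alpha$-target problem in $T$ rounds. We run it with target $\Lambda$, whether or not the promise holds. We enforce the message size, stop after $T$ rounds, and replace missing or invalid outputs by $0$. Every variable then rounds its value up to a multiple of $1/n$, caps it at $1$, and sends it to its rows. This keeps satisfied covering rows satisfied and raises each load by at most $1$.

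A demand row objects if its load is below $1$. Any other row objects if its load exceeds $\alpha\Lambda+1$. Objections are flooded for $4\ell+6$ rounds. The answer is $1$ if there is an objection and $0$ otherwise.

If $\sigma_R=1$, the answer is always correct, by Lemma 5.2 and (4). If $\sigma_R=0$ and the input is typical, the promise holds by Lemma 5.1, and the answer is correct with probability at least $2/3$. The total error probability is thus at most $1/3+0.01$. We fix the random bits so that this remains true on the input distribution of the game.

The sites can simulate this procedure. Identifiers are fixed in advance. The only edges that depend on the input join table rows to variables of the same site, and that site knows them. Every edge between different owners joins two of the $F$ nodes counted above, and its owners are at distance at most $1$. One round of the network therefore costs one round of the game, with $\beta$ bits per pair of sites. One more round puts the answer into the transcript.

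We obtain a protocol with $T+4\ell+8$ rounds and error probability below $0.47$. By Lemma 4.2,
$$T+4\ell+8>(L^2-1)(\ell-1).$$
Since $\ell\ge2$ and $L\ge6$, this gives $T\ge\ell L^2/4=\Omega(\ell m^2)$. □

**Corollary 5.4.** *Fix $\delta\in(0,1)$ and allow messages of $n^{1-\delta}$ bits. Every randomized algorithm that approximates (MLP) within a factor $\log^{O(1)}n$ needs*

- $\Omega(\log^{5/2}n/(\log\log n)^3)$ *rounds on networks of diameter $O(\sqrt{\log n})$, and*
- $\Omega((\log n/\log\log n)^2)$ *rounds on networks of diameter at most $14$.*

*Proof.* Here $m=\Theta(\log n/\log\log n)$. For the first bound, choose $\ell=\Theta(\sqrt{m/\log m})=\Theta(\sqrt{\log n}/\log\log n)$. For the second, choose $\ell=2$. □

**Remark 1:** For general $\alpha$, the theorem gives $\Omega(m^{5/2}/\sqrt{\log m})$ rounds. An algorithm with $T\ge2$ rounds and the above message size therefore has ratio at least
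$$n^{\Omega(T^{-2/5}\log^{-1/5}T)}/\log n.$$
For pure problems with $0/1$ coefficients, the algorithm of [15] achieves ratio $n^{O(T^{-1/2})}$. The two classes are thus already separated for every sufficiently large constant number of rounds.

**Remark 2:** Knowing the maximum degrees does not help the algorithm. The size of a row does not depend on the tables. The variable of largest degree is the anchor in the padding rows, and its degree is fixed as well.

## 6 LP Algorithm

To show how far Theorem 5.3 can be from the truth, we give a simple algorithm for the target problem. It follows Young's parallel algorithm [23], with the global normalization replaced by a fixed schedule of thresholds. We assume that $\Lambda\ge1/n$ and that there is at least one packing row.

A covering row is *open* while its load is below $1$. A packing row $r$ has the *price*
$$y_r:=\exp\big((Px)_r/(32\Lambda)\big).$$
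Let $\tilde y_r$ be this price rounded up to a power of two. For a variable $i$, let $o_i$ be the number of open rows containing it. We use the parameters
$$S:=\lceil\log_{4/3}(5n^2)\rceil,\qquad \Phi_{\max}:=2n(3/2)^S,\qquad \eta:=1/\ln\Phi_{\max},$$
$$I:=\lceil\log_{1+\eta}n^2\rceil,\qquad \theta_s:=2^s\Lambda/n.$$

> $x_i:=\Lambda/n$;
>
> **for** $s:=1$ **to** $S$ **do**
>
> &emsp;**repeat** $I$ times
>
> &emsp;&emsp;receive the status of the covering rows and the values $\tilde y_r$;
>
> &emsp;&emsp;**if** $o_i>0$ **and** $\theta_s\,o_i\ge\sum_{r\ni i}\tilde y_r$ **then** $x_i:=(1+\eta)x_i$;
>
> &emsp;&emsp;tell all adjacent rows whether $x_i$ has changed

Algorithm 1: The algorithm for variable $i$. The sum ranges over packing rows.

Let $U_s$ be the number of open rows and $\Phi_s$ the sum of all prices after phase $s$. For $s=0$, these denote the initial values. Note that $1\le\Phi_0\le2n$.

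**Lemma 6.1.** *For all $s$, we have $\theta_sU_s\le2\Lambda\Phi_s$.*

*Proof.* For $s=0$, this follows from $U_0\le n$ and $\Phi_0\ge1$. Let $s\ge1$. During a phase, $o_i$ can only fall and prices can only rise. A variable that passes the test after the phase has therefore passed it $I$ times. But then $x_i\ge1$ and $o_i=0$, a contradiction.

Hence $\theta_so_i\le2\sum_{r\ni i}y_r$ holds for all $i$ after the phase. By the promise, there is an $x^*\ge\mathbf 0$ with $Cx^*\ge\mathbf 1$ and $Px^*\le\Lambda\mathbf 1$. Multiplying the inequality by $x^*_i$ and summing over $i$ gives the claim. □

**Lemma 6.2.** *For $1\le s\le S$, we have $\Phi_s\le\frac32\Phi_{s-1}$.*

*Proof.* We use induction over the iterations. Suppose that all prices are at most $\Phi_{\max}$ before an iteration. The iteration raises $\ln y_r$ by some amount $\xi\le\eta\ln y_r\le1$, and $e^\xi\le1+2\xi$. If $x_i^+$ denotes the increase of $x_i$, the sum of the prices thus grows by at most
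$$\frac1{16\Lambda}\sum_ix_i^+\sum_{r\ni i}y_r\ \le\ \frac{\theta_s}{16\Lambda}\sum_ix_i^+o_i.$$
The last sum is the load gained by open rows. A row gains at most $2$ in total over the iterations that start while it is open. By Lemma 6.1, the growth in phase $s$ so far is therefore at most
$$\frac{\theta_sU_{s-1}}{8\Lambda}=\frac{\theta_{s-1}U_{s-1}}{4\Lambda}\le\frac{\Phi_{s-1}}2.$$
In particular, the sum of the prices stays at most $2n(3/2)^s\le\Phi_{\max}$, which maintains the induction. □

**Theorem 6.3.** *For $0/1$ coefficients and $\Lambda\ge1/n$, Algorithm 1 deterministically solves the $O(\log n)$-target problem in $O(\log^3n)$ rounds, using messages of $O(\log\log n)$ bits.*

*Proof.* By the two lemmas, $U_S\le4n^2(3/4)^S<1$, so all covering rows are satisfied. Every price is at most $\Phi_{\max}$, so every packing row has load at most $32\Lambda\ln\Phi_{\max}=O(\Lambda\log n)$. There are $SI=O(\log^3n)$ iterations of two rounds each. The only messages longer than one bit are the exponents of the values $\tilde y_r$. □

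## 7 Randomized Rounding

In the *minimum membership set cover* problem [14], we must choose sets that cover all elements. The objective is to minimize the largest number of chosen sets that contain a single element. The network is the incidence graph of sets and elements. This is the integer version of (MLP) with $C=P$, where variables are sets and rows are elements. Standard randomized rounding [21] transfers our lower bound to it.

**Theorem 7.1.** *Fix $\delta\in(0,1)$ and allow messages of $n^{1-\delta}$ bits. Every randomized algorithm that approximates minimum membership set cover within a factor $\log^{O(1)}n$ needs $\Omega(\log^{5/2}n/(\log\log n)^3)$ rounds.*

*Proof.* Let $x\ge\mathbf 0$ give every row a load between $1$ and $\Lambda$. Choose each set $i$ independently with probability $\min\{1,2x_i\ln n\}$. An element stays uncovered with probability at most $n^{-2}$. By Theorem A.2, it is covered $12\Lambda\ln n$ or more times with probability at most $n^{-8}$. Hence the integer optimum is at most $12\Lambda\ln n$.

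An $\alpha$-approximation algorithm therefore solves the $(12\alpha\ln n)$-target problem for $C=P$. We apply Theorem 5.3 with the first choice of $\ell$ from Corollary 5.4. □

**Remark:** On the same networks, the *number* of chosen sets can be minimized up to an expected factor $O(\log n)$ in $O(\log^2n)$ rounds with small messages [15]. Changing only the objective makes the problem strictly harder.

## 8 Conclusion

We have shown that the $O(\log^2n)$ bound for distributed covering and packing does not extend to LPs with both kinds of constraints. This remains true for polylogarithmic approximation ratios and messages of $n^{1-\delta}$ bits. For $0/1$ coefficients and a given target, the CONGEST complexity of reaching ratio $O(\log n)$ lies between $\Omega(\log^{5/2}n/(\log\log n)^3)$ and $O(\log^3n)$.

We do not know which end of this range is closer to the truth. The missing factor comes from Lemma 4.1, which hides a bit only up to distance about $\sqrt{\log n}$. It would be interesting to know whether a network of polynomial size can have the same three properties with a nearly logarithmic radius.

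## Appendix

## A Probabilistic Tools

The first two statements can be found in [17]. In both, $X$ is a sum of $r$ independent random variables with values in $\{0,1\}$.

**Theorem A.1. (Lower Tail)** *For $\gamma>0$, we have $\Pr[X\le\mathrm E[X]-\gamma r]\le e^{-2\gamma^2r}$.*

**Theorem A.2. (Upper Tail)** *For $y\ge6\,\mathrm E[X]$, we have $\Pr[X\ge y]\le2^{-y}$.*

We write $\mathrm{TV}(\nu,\mu)=\sum_x\max\{0,\mu(x)-\nu(x)\}$ for total variation distance. The last lemma is a standard consequence of facts in [6].

**Lemma A.3.** *Let $\mathcal P$ be a product distribution on a finite set, and let $M$ of its coordinates have the same marginal $\mu$. Let $S$ be an event of positive probability, and let $\nu_1,\dots,\nu_M$ be the marginals of these coordinates conditioned on $S$. Then*
$$\frac1M\sum_{i=1}^M\mathrm{TV}(\nu_i,\mu)\le\sqrt{\frac{\ln(1/\mathcal P(S))}{2M}}.$$

*Proof.* The relative entropy of $\mathcal P(\cdot\mid S)$ with respect to $\mathcal P$ equals $\ln(1/\mathcal P(S))$. Because $\mathcal P$ is a product distribution, this is at least $\sum_i\mathrm{KL}(\nu_i\|\mu)$. By Pinsker's inequality, $\mathrm{KL}(\nu_i\|\mu)\ge2\,\mathrm{TV}(\nu_i,\mu)^2$. The claim follows from the Cauchy–Schwarz inequality. □
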